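# Sample Average Approximation in Nearly Logarithmic Memory by Sequential Majorization–Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample average approximation (SAA), or M-estimation, uses all $n$ observations at once. Known streaming methods that match it rely on convexity, smoothness or a finite-dimensional sufficient statistic. We show that none of these is needed. We construct a sequential majorization–minimization algorithm that works on an arbitrary parameter set, has no step size, and stores $(\log n)^{1+o(1)}$ observations, parameter values and running sums. Under local entropy, growth and moment conditions of the kind used in the limit theory of M-estimators, it reproduces the whole SAA objective, up to an additive constant and an error that is negligible at the statistical scale. Its output is therefore a global near-minimizer in the sense required by that theory, although the algorithm knows neither the geometry of the problem nor the rate of convergence. Applications include nonconvex nonsmooth regular models, quantile regression with a singular parametrization, likelihood ratio tests for overfitted mixtures, and cube-root asymptotics. A lower bound shows that polynomial memory can be necessary if only the global entropy is controlled.

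## 1 Introduction

Let $X$ be a random variable with law $P$ on a space $\mathbb X$, let $\mathbb T$ be a set of parameters, and let $\mathsf f:\mathbb T\times\mathbb X\to\mathbb R$ be a loss. To minimize $\mathsf F(\theta):=\mathbb E[\mathsf f(\theta,X)]$ from independent copies $X^1,\dots,X^n$ of $X$, the SAA method minimizes

$$\mathsf F_n(\theta):=\frac1n\sum_{i=1}^n\mathsf f(\theta,X^i).\tag{1}$$

Its limit theory does not require an exact minimizer. It applies to any consistent $\theta_n$ such that

$$\mathsf F_n(\theta_n)-\inf_{\mathbb T}\mathsf F_n=o_P(r_n),\tag{2}$$

where $r_n$ is the scale of the fluctuations of $\mathsf F_n$ around its minimizer. For instance, $r_n=n^{-1}$ in regular models (van der Vaart, 1998, Theorem 5.23), and $r_n=n^{-2/3}$ in the problems of Kim & Pollard (1990). We ask whether (2) can be achieved when each observation is seen once and very few can be kept.

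**Stochastic MM algorithms** The online EM algorithm of Cappé & Moulines (2009) runs in bounded memory because its surrogates depend on the data through a finite-dimensional statistic. Recent work in this line (Tran et al., 2026; Li & Song, 2026) uses the same structure. Fort et al. (2024) remove it. Their Sequential Sample Average Majorization–Minimization algorithm (`SAM2`) minimizes the average of a majorizer over a fresh batch, and needs neither convexity nor smoothness. However, the batch must in general be held in memory, and its size must grow polynomially. Their guarantee is convergence to the fixed points of the population algorithm, so it does not compare the output with the solution of (1).

**Streaming estimators that match SAA** Averaged stochastic gradient has the same limit law as SAA for smooth, strongly convex problems (Polyak & Juditsky, 1992), and Frostig et al. (2015) give a finite-sample comparison for a variance-reduced method. Duchi & Ruan (2021) and Davis et al. (2024) treat constrained and nonsmooth problems that have an active manifold. Chen et al. (2019) treat linear quantile regression by smoothing. These results concern Gaussian limits at rate $\sqrt n$, and they use derivatives of the loss or of a smoothed loss.

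For cube-root problems, averaging batch estimators gives an estimator that behaves differently from SAA (Shi et al., 2018; Banerjee et al., 2019). Streaming coresets (Braverman et al., 2016; Karnin & Liberty, 2019) approximate $\mathsf F_n$ uniformly, but their size bounds are polynomial in the inverse accuracy, and (2) needs accuracy $o(r_n)$. Polynomial summaries (Huggins et al., 2017) can be much smaller, but only for very smooth losses.

**Current work and contributions** Fort et al. (2024) allow a majorizer to be indexed by something other than the current iterate. We use this freedom by taking the index to be a finite subset of $\mathbb T$. The subset is a multiscale net for the distance $\|\mathsf f(\theta,\cdot)-\mathsf f(\theta',\cdot)\|_{L^2(P)}$. This distance is unknown, and it is learnt at all scales from a small weighted subsample of the stream.

Our main result, Theorem 1, states that the resulting summary defines a function $\widetilde{\mathsf F}_n$ such that, uniformly on $\mathbb T$,

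$$\widetilde{\mathsf F}_n(\theta)=\mathsf F_n(\theta)+\text{constant}+o_P(1)\,\big(r_n+\mathsf F(\theta)-\min\mathsf F\big).$$

This gives (2). It also gives restricted estimators and likelihood ratio statistics for submodels specified after the data have passed. The loss may be nonconvex or discontinuous, the parameter need not be identifiable, and $\mathbb T$ needs no linear or topological structure. To our knowledge, no small-memory algorithm achieving (2) was known in this generality. Theorem 4 shows that our local entropy condition cannot be replaced by a polynomial bound on the global bracketing numbers. Our results concern memory only, and we make no claim about running time.

Several ingredients are borrowed. Estimation over local nets is due to Le Cam (1973) and Birgé (1983). Narrowing a search window along a stream is classical for quantiles (Munro & Paterson, 1980; Guha & McGregor, 2009). Sampling an observation according to the largest loss difference over the surviving parameters comes from active learning (Beygelzimer et al., 2009), and is close to sensitivity sampling (Langberg & Schulman, 2010). We draw the samples by weighted reservoirs (Chao, 1982) and combine the scales with the weights of Veach & Guibas (1995).

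Section 2 describes the algorithm and Section 3 states its properties. Section 4 contains examples and Section 5 the lower bound. Proofs are in Section 6.

**Notations.** We write $\mathsf f_\theta:=\mathsf f(\theta,\cdot)$ and $\mu\psi:=\int\psi\,\mathrm d\mu$. The norm of $L^p(P)$ is $\|\cdot\|_p$. For a finite measure $\mu$, set

$$\mathsf d_\mu(\theta,\theta'):=\big(\mu(\mathsf f_\theta-\mathsf f_{\theta'})^2\big)^{1/2},\qquad \mathsf d:=\mathsf d_P.$$

$P_I$ is the empirical measure of $\{X^i,i\in I\}$, and $[n]:=\{1,\dots,n\}$. A bracket of size $\epsilon$ is a set $\{\psi:l\le\psi\le u\}$ with $\|u-l\|_2\le\epsilon$, and $N_{[\,]}(\epsilon,\mathcal G)$ is the least number of such brackets that cover a class $\mathcal G$. The letter $C$ denotes constants that depend only on the problem and may change between occurrences.

## 2 The `SAM2-Net` algorithm

**A1.** The variables $\{X^i,i\ge1\}$ are i.i.d. with law $P$, each $\mathsf f_\theta$ is integrable, and $\mathsf F$ has a minimizer $\theta^\star$. The suprema and selections used below are measurable.

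The measurability requirement can always be met when $\mathbb T$ is countable.

**The majorizers.** For a finite set $\Gamma\subset\mathbb T$, let $\iota_\Gamma$ equal $0$ on $\Gamma$ and $+\infty$ elsewhere, and put

$$\mathsf g(\theta,x;\Gamma):=\mathsf f(\theta,x)+\iota_\Gamma(\theta).\tag{3}$$

This function majorizes $\mathsf f$, with equality at every point of $\Gamma$. Its average over a batch of any size is described by $|\Gamma|$ running sums, which we call a *table*. The problem is to choose $\Gamma$ before seeing the batch.

**The schedule.** Fix a nondecreasing sequence of integers $q_t\to\infty$ with $2\le q_t\le2+\log t$ and $q_{t+1}\le q_t+1$. Set $n_0:=0$ and

$$n_t:=q_1\cdots q_t,\qquad L_t:=t\,q_t,\qquad m_t:=2^{2^{q_t}}\lceil\log(t+1)\rceil.\tag{4}$$

Batch $t$ is $I_t:=\{n_{t-1}+1,\dots,n_t\}$. Its size $N_t$ is at least $\max(n_{t-1},n_t/2)$. The set of levels at iteration $t$ is $\mathcal J_t:=\{-L_t,\dots,L_t\}\cup\{\infty\}$.

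---

**Algorithm 1** The `SAM2-Net` algorithm

**Require:** any $\theta^0\in\mathbb T$, and the zero measure $\mu^0$.

**For** $t=1,2,\dots$ **do**

1. *Regions.* Let $R_\infty:=\mathbb T$ and $R_j:=\{\theta:\mathsf d_{\mu^{t-1}}(\theta,\theta^{t-1})\le2^j\}$ for $|j|\le L_t$. For $j\in\mathcal J_t$, set
$$w_j(x):=\sup_{\theta,\theta'\in R_j}\big(\mathsf f(\theta,x)-\mathsf f(\theta',x)\big)^2.$$

2. *Net.* In each $R_j$, choose at most $m_t$ points whose covering radius for $\mathsf d_{\mu^{t-1}}$ is at most twice the infimum over all such choices. Let $\Gamma_t$ consist of these points and $\theta^{t-1}$. Open table $t$, indexed by $\Gamma_t$, with all sums zero.

3. *Pass.* Read batch $t$, adding the losses of each observation to tables $t$ and $t-1$. During the same pass, for each $j$ with $A_j:=P_{I_t}w_j>0$, draw $Y_{j,1},\dots,Y_{j,m_t}$ independently from the law $(w_j/A_j)\,\mathrm dP_{I_t}$.

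4. *Update.* With the sums over $j$ restricted to $A_j>0$, set
$$\theta^t\in\operatorname*{Argmin}_{\theta\in\Gamma_t}P_{I_t}\mathsf f_\theta,\qquad \mu^t:=\frac1{m_t}\sum_{j}\sum_{i=1}^{m_t}\frac{\mathrm{Dirac}(Y_{j,i})}{w(Y_{j,i})},\qquad w:=\sum_j\frac{w_j}{A_j}.\tag{5}$$
Delete table $t-1$ and $\mu^{t-2}$, if present.

---

Each draw in Step 3 needs one slot. An incoming $x$ replaces the content of the slot with probability $w_j(x)$ divided by the running total of $w_j$, including $x$.

**The output.** Let $\pi_t(\theta)$ be a point of $\Gamma_t$ nearest to $\theta$ for $\mathsf d_{\mu^{t-1}}$, with $\pi_t(\theta)=\theta$ on $\Gamma_t$. For $n_t\le n<n_{t+1}$, table $t$ gives

$$\widetilde{\mathsf F}_n(\theta):=\frac1{n-n_{t-1}}\sum_{i=n_{t-1}+1}^n\mathsf f\big(\pi_t(\theta),X^i\big).\tag{6}$$

To minimize $\widetilde{\mathsf F}_n$ on $\mathbb T$, it suffices to read off the smallest entry of that table.

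**Memory.** Count one cell for each stored observation, parameter value or real number. During batch $t$ the algorithm keeps $O(L_tm_t)$ cells, and $t\le1+\log_2n$. Given any $\omega_n\to\infty$, a slow enough sequence $q_t$ therefore gives

$$O(\omega_n\log n\,\log\log n)\tag{7}$$

cells at time $n$. The real numbers are running sums and importance weights. We do not study rounding errors.

**Remark.** The point $\theta^t$ minimizes the batch average of $\mathsf g(\cdot,X;\Gamma_t)$, and this majorizer is tight at $\theta^{t-1}$. Thus (5) is a `SAM2` update. The majorizer (3) is not continuous, so the theory of Fort et al. (2024) does not apply, and we do not use it.

## 3 Asymptotic analysis of `SAM2-Net`

Set

$$h_\theta:=\mathsf f_\theta-\mathsf f_{\theta^\star},\qquad|\theta|:=\|h_\theta\|_2,\qquad\Delta(\theta):=\mathsf F(\theta)-\mathsf F(\theta^\star).$$

Let $B(\delta):=\{\theta:|\theta|\le\delta\}$, and let $E_\delta:=\sup_{\theta\in B(\delta)}|h_\theta|$ be the local envelope.

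**A2.** The function $\mathcal N(\alpha):=\sup_{\delta>0}N_{[\,]}\big(\alpha\delta,\{h_\theta:\theta\in B(\delta)\}\big)$ satisfies
$$J:=\int_0^1\sqrt{1+\log\mathcal N(\alpha)}\,\mathrm d\alpha<\infty.$$

**A3.** There exist $a>1$ and $\kappa\ge1$ such that:

(a) $\kappa^{-1}|\theta|^a\le\Delta(\theta)\le\kappa|\theta|^a$ for all $\theta\in\mathbb T$.

(b) As $\alpha\to0$,
$$\varpi(\alpha):=\sup_{\delta>0}\ \delta^{-a}\sup\big\{|\mathsf F(\theta)-\mathsf F(\theta')|:\theta,\theta'\in B(\delta),\ \mathsf d(\theta,\theta')\le\alpha\delta\big\}\to0.$$

**A4.** There exist $p\in(2,4]$ and $b\in(0,1]$ such that $1-b<(a-1)(1-2/p)$ and $\sup_{\delta>0}\delta^{-b}\|E_\delta\|_p<\infty$.

These are versions of the three usual conditions for a localized objective to have a Gaussian process limit (compare van der Vaart & Wellner, 1996, Section 3.2). A2 bounds the entropy, A3 controls the drift, and A4 is a quantitative Lindeberg condition. They involve only the set of functions $\{\mathsf f_\theta\}$. Hence they are unaffected by reparametrization, and they pass to every subset that contains $\mathsf f_{\theta^\star}$. Since $|\mathsf F(\theta)-\mathsf F(\theta')|\le\mathsf d(\theta,\theta')$, it suffices to check A3-b as $\alpha$ and $\delta$ both tend to zero.

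The usual rates of SAA under these conditions, for $|\theta|$ and for the objective, are

$$\delta_n:=n^{-\nu},\qquad r_n:=\delta_n^a=\delta_n/\sqrt n,\qquad\text{where }\nu:=\frac1{2(a-1)}.$$

Algorithm 1 uses none of the quantities in A2–A4.

**Theorem 1.** *Assume A1–A4. There are random variables $c_n$ such that*

$$\sup_{\theta\in\mathbb T}\frac{\big|\widetilde{\mathsf F}_n(\theta)-\mathsf F_n(\theta)-c_n\big|}{r_n+\Delta(\theta)}\longrightarrow0\quad\text{in probability.}\tag{8}$$

**Corollary 2.** *Assume A1–A4. Let $\mathbb T_n\subset\mathbb T$ be sets, possibly random, that contain $\theta^\star$. Let $\tilde\theta_n$ minimize $\widetilde{\mathsf F}_n$ on $\mathbb T_n$. Then $|\tilde\theta_n|=O_P(\delta_n)$, and*

$$\mathsf F_n(\tilde\theta_n)=\inf_{\mathbb T_n}\mathsf F_n+o_P(r_n),\qquad\min_{\mathbb T_n}\widetilde{\mathsf F}_n=\inf_{\mathbb T_n}\mathsf F_n+c_n+o_P(r_n).$$

The minimizer exists because $\widetilde{\mathsf F}_n$ takes finitely many values. With $\mathbb T_n=\mathbb T$, we obtain (2) within the memory (7).

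The main step is to show that the nets become fine for the true distance $\mathsf d$, at every scale down to $\delta_n$.

**Proposition 3.** *Assume A1, A2, A3-a and A4, and define $t$ by $n_t\le n<n_{t+1}$. Then*

$$\sup_{\theta\in\mathbb T}\frac{\mathsf d(\theta,\pi_t(\theta))}{\max(|\theta|,\delta_n)}\longrightarrow0\quad\text{in probability.}$$

The difficulty is a circularity. The distance near $\theta^\star$ may be carried by rare observations, which a uniform subsample misses. To recognize these observations, one must already know which parameters are near $\theta^\star$. The proof, in Section 6.3, shows that a pair $(\theta^{t-1},\mu^{t-1})$ that is accurate above some scale produces a pair that is accurate above a much smaller scale, until the noise level is reached. All larger scales are kept, so the algorithm also recovers from an atypical batch.

## 4 Examples

### 4.1 Regular models and quantile regression

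Let $\mathbb T\subset\mathbb R^\ell$ be compact, and assume the following.

- $|\mathsf f_\theta-\mathsf f_{\theta'}|\le G\,\|\theta-\theta'\|$, where $\|G\|_p<\infty$ for some $p\in(2,4]$.
- The minimizer $\theta^\star$ is unique and interior. At $\theta^\star$, $\mathsf F$ has a second-order expansion with positive definite Hessian $H$.
- Almost surely, $\mathsf f(\cdot,X)$ is differentiable at $\theta^\star$. Its gradient $\dot{\mathsf f}(X)$ has a nonsingular covariance matrix.

By dominated convergence, $h_\theta=\langle\dot{\mathsf f},\theta-\theta^\star\rangle+o(\|\theta-\theta^\star\|)$ in $L^2(P)$. Outside any neighborhood of $\theta^\star$, $|\theta|\ge\Delta(\theta)$ is bounded below. Hence $|\theta|\asymp\|\theta-\theta^\star\|$ on $\mathbb T$. This gives A3-a with $a=2$, A4 with $b=1$, and $\mathcal N(\alpha)\le(C/\alpha)^\ell$.

If $\theta,\theta'\in B(\delta)$ and $\mathsf d(\theta,\theta')\le\alpha\delta$, the same expansion gives $\|\theta-\theta'\|\le C(\alpha+o(1))\delta$ as $\delta\to0$. The expansion of $\mathsf F$ then yields A3-b.

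By van der Vaart (1998, Theorem 5.23), every consistent estimator that satisfies (2) with $r_n=1/n$ equals $\theta^\star-H^{-1}P_{[n]}\dot{\mathsf f}+o_P(n^{-1/2})$. So if $\hat\theta_n$ is a global minimizer of $\mathsf F_n$,

$$\sqrt n\,(\tilde\theta_n-\hat\theta_n)\to0\quad\text{in probability.}$$

This holds from any starting point, however many local minima $\mathsf F$ has.

Now let $Y=\langle\beta^\star,W\rangle+\epsilon$, where $\mathbb E\|W\|^p<\infty$ and $\mathbb E[WW^\top]$ is invertible. Assume that $\epsilon$ is independent of $W$, has $\tau$-quantile zero, and has a bounded density that is continuous and positive at zero. With $\varrho(u):=(\tau-1_{u<0})u$, the loss $\varrho(Y-\langle\beta,W\rangle)-\varrho(Y)$ satisfies the three conditions above on any large closed ball. This includes the Cauchy-noise experiment of Fort et al. (2024).

Since A2–A4 pass to subsets and reparametrizations, they also hold for $\beta=\beta(\theta)$, where $\beta(\cdot)$ is *any* bounded map whose range contains $\beta^\star$. Theorem 1 thus covers best-subset, reduced-rank and tensor quantile regression, including singular points of these models.

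### 4.2 Overfitted mixtures

Let $\phi$ be a positive $C^3$ density on $\mathbb R^\ell$ that vanishes at infinity together with its gradient, and let $\mathbb M\subset\mathbb R^\ell$ be bounded. Assume that $\phi(\cdot-m)$ and its derivatives up to order three are bounded in absolute value by $C\phi(\cdot-m')$, uniformly in $m,m'\in\mathbb M$. Student densities are an example.

Let $\{\phi_\theta,\theta\in\mathbb T\}$ be the mixtures of at most $k$ translates $\phi(\cdot-m)$ with $m\in\mathbb M$, and let $\mathsf f_\theta:=-\log\phi_\theta$. Suppose that $P$ has density $\phi_{\theta^\star}$, with $k^\star\le k$ components.

Two facts follow from Gassiat & van Handel (2014, Section 3). First, the functions $(\phi_\theta/\phi_{\theta^\star})^{1/2}$ in a Hellinger ball of radius $\delta$ around $\phi_{\theta^\star}$ are covered by $(C/\alpha)^C$ brackets of size $\alpha\delta$. Second, $|\phi_\theta/\phi_{\theta^\star}-1|\le C\int|\phi_\theta-\phi_{\theta^\star}|$ pointwise.

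The likelihood ratios are bounded above and away from zero, so $|\theta|$ is comparable to the Hellinger distance. The two facts then give A2, and A4 with $b=1$. Moreover, $\Delta(\theta)=P\,\chi(h_\theta)$ with $\chi(u):=u-1+e^{-u}$. On bounded sets, $\chi(u)\asymp u^2$ and $|\chi'(u)|\le C|u|$. By the Cauchy–Schwarz inequality, A3 holds with $a=2$.

Let $\mathbb T_0$ be the mixtures with at most $k_0$ components, where $k^\star\le k_0\le k$. By Corollary 2,

$$2n\Big(\min_{\mathbb T_0}\widetilde{\mathsf F}_n-\min_{\mathbb T}\widetilde{\mathsf F}_n\Big)$$

differs by $o_P(1)$ from the full-sample likelihood ratio statistic for $k_0$ against $k$ components.

### 4.3 Cube-root asymptotics

The mode estimator of Chernoff (1964) uses the loss $\mathsf f(\theta,x):=-1_{\{\theta-1\le x\le\theta+1\}}$. Let $\mathbb T$ be a compact interval, and let $P$ have a positive $C^1$ density. Assume that $\theta^\star$ is unique and interior, with $\mathsf F''(\theta^\star)>0$.

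Here $\mathsf d^2$ is comparable to the Euclidean distance, so A3 holds with $a=4$. Cutting $B(\delta)$ into intervals of length of order $\alpha^2\delta^2$ gives $\mathcal N(\alpha)\le C\alpha^{-2}$. The envelope $E_\delta$ is the indicator of a set of probability at most $C\delta^2$, so A4 holds with $p=4$ and $b=1/2$.

Corollary 2 gives consistency and (2) with $r_n=n^{-2/3}$. These are the conditions that Kim & Pollard (1990) place on an estimator. Hence $n^{1/3}(\tilde\theta_n-\theta^\star)$ has the same non-Gaussian limit as the SAA estimator. Gradients of this loss vanish wherever they exist.

## 5 A memory lower bound

A2 bounds the entropy of small balls relative to their radius. For the statistical accuracy of SAA, replacing A2 by a polynomial bound on the global bracketing numbers typically costs only a logarithmic factor. For memory, the cost can be polynomial.

Let $X=(X_j)_{j\ge1}$ have independent standard normal coordinates, and consider

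$$\mathbb T:=\{(j,s):j\ge1,\ 0\le s\le1/j\},\qquad\mathsf f((j,s),x):=s^2/2-s\,x_j.\tag{9}$$

Here $\theta^\star=(1,0)$. Say that a one-pass algorithm has *size* $S$ if, between observations, it retains at most $S$ bits and at most $S$ complete past observations of its choice. It may know $n$ and $P$, use independent randomness, and compute without limit.

**Theorem 4.** *Consider problem (9).*

*i) A3 and A4 hold. For every $\epsilon>0$, there is $C_\epsilon$ such that, for $0<\alpha\le1$ and $0<\delta\le2$,*
$$N_{[\,]}\big(\alpha\delta,\{h_\theta:\theta\in B(\delta)\}\big)\le C_\epsilon\,\alpha^{-1}(\alpha\delta)^{-1-\epsilon}.$$
*Moreover $B(2)=\mathbb T$, and $\frac n{\log n}\big(\mathsf F_n(\theta^\star)-\inf\mathsf F_n\big)\to\frac12$ in probability.*

*ii) For every $\gamma\in(0,1/2)$, there is $c>0$ such that the outputs $\tilde\theta_n$ of any one-pass algorithms of size $n^\gamma$ satisfy*
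$$\mathbb P\Big(\mathsf F_n(\tilde\theta_n)-\inf\mathsf F_n\ge c\,\frac{\log n}n\Big)\to1.$$

Thus every such algorithm makes an optimization error of the same order as the statistical fluctuation. At the relevant radius $\delta=n^{-1/2+o(1)}$, the local bracketing number in i) is at most $n^{1/2+o(1)}$ for fixed $\alpha$. The required memory is therefore nearly linear in that number.

## 6 Proofs and Technical results

By A3-a, $\kappa^{-1}|\theta|^a\le Ph_\theta\le|\theta|$. Hence $\mathbb T=B(D)$ with $D:=\kappa^{1/(a-1)}\ge1$. Since $\mathcal N$ is nonincreasing, A2 gives

$$\log\mathcal N(\alpha)\le J^2/\alpha^2,\qquad0<\alpha\le1.\tag{10}$$

By A4, $c_\star:=p/2-1-\nu(1-b)p$ is positive, and

$$k^{1-p/2}\,P(E_\delta/\delta)^p\le Ck^{-c_\star}\qquad\text{for }k\ge1,\ \delta\ge\delta_k.\tag{11}$$

### 6.1 Technical results on the empirical process

We use the following maximal inequalities (van der Vaart & Wellner, 1996, Theorem 2.14.2). Let $\mathcal G$ be a class with envelope $G$ whose members have $L^2(P)$-norm less than $s$. Set

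$$\mathcal I(u):=\int_0^u\sqrt{1+\log N_{[\,]}(\epsilon,\mathcal G)}\,\mathrm d\epsilon,\qquad\lambda:=\frac s{\sqrt{1+\log N_{[\,]}(s,\mathcal G)}}.$$

Then, for $|I|=k$ and a universal constant $C$,

$$\sqrt k\ \mathbb E\sup_{\psi\in\mathcal G}|(P_I-P)\psi|\le C\min\Big\{\mathcal I(\|G\|_2),\ \mathcal I(s)+\sqrt k\,P\big[G1_{G>\lambda\sqrt k}\big]\Big\}.\tag{12}$$

Define

$$W_I(\delta):=\sup_{\theta\in\mathbb T}\frac{|(P_I-P)h_\theta|}{\max(|\theta|,\delta)^a},\qquad\rho_I:=\inf\Big\{\delta>0:W_I(\delta)\le\frac1{2\kappa}\Big\}.$$

Letting $\delta$ decrease to $\rho_I$ shows that

$$|(P_I-P)h_\theta|\le\frac{\max(|\theta|,\rho_I)^a}{2\kappa}\qquad\text{for all }\theta.\tag{13}$$

**Lemma 5.** *Assume A1, A2, A3-a and A4. Let $|I|=k$ and $\sigma:=\min(1,(a-1)/2)$.*

*i) $\|E_\delta\|_2\le C\delta$, and $\mathbb E\sup_{B(\delta)}|(P_I-P)h_\theta|\le C\delta/\sqrt k$.*

*ii) $\mathbb E[W_I(\delta)]\le C(\delta_k/\delta)^{a-1}$, and $\mathbb E[\rho_I^\sigma]\le C\delta_k^\sigma$.*

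*iii) Let $n/2\le k\le n$, let $M$ be fixed, and let $\beta_n\to0$. Then*
$$\sup\big\{|(P_I-P)(h_\theta-h_{\theta'})|:\theta,\theta'\in B(M\delta_n),\ \mathsf d(\theta,\theta')\le\beta_n\delta_n\big\}=o_P(r_n).$$

*Proof.* i) Cover $\{h_\theta:\theta\in B(\delta)\}$ by at most $\mathcal N(1)$ brackets $[l,u]$ of size $\delta$, each containing some member $h_\theta$. For each bracket, $\max(|l|,|u|)\le|h_\theta|+u-l$, which has norm at most $2\delta$. Hence $\|E_\delta\|_2\le2\delta\sqrt{\mathcal N(1)}$. The second claim follows from A2 and the first bound in (12).

ii) We have

$$W_I(\delta)\le\sum_{i\ge0}(2^i\delta)^{-a}\sup_{B(2^{i+1}\delta)}|(P_I-P)h_\theta|.$$

Apply i), and use $a>1$ and $k^{-1/2}=\delta_k^{a-1}$. Markov's inequality then gives $\mathbb P(\rho_I>x\delta_k)\le Cx^{1-a}$. The moment bound follows because $\sigma<a-1$.

iii) We may assume $M\ge2^\nu$, so that $M\delta_n\ge\delta_k$. The class of differences has envelope $2E_{M\delta_n}$. Its bracketing number at size $\epsilon$ is at most $\mathcal N(\epsilon/(2M\delta_n))^2$.

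Fix $\zeta>0$. For large $n$, apply the second bound in (12) with $s=\zeta\delta_n$. Then $\lambda/\delta_n$ is bounded below, so (11) shows that the truncation term is at most

$$k^{1-p/2}\lambda^{1-p}P(2E_{M\delta_n})^p=o(\delta_n).$$

The other term is at most $C\delta_n\int_0^\zeta\sqrt{1+\log\mathcal N(u/(2M))}\,\mathrm du$. Divide by $\sqrt k$, let $n\to\infty$, and then let $\zeta\to0$. ∎

### 6.2 One iteration of the algorithm

Set $\alpha_t:=q_t^{-(2\nu+1)}$. Say that *state $t$ is accurate above $e$* if $|\theta^t|\le e$ and

$$|\mathsf d_{\mu^t}(\theta,\theta')-\mathsf d(\theta,\theta')|\le\alpha_t\delta\qquad\text{for all }\delta\ge e\text{ and }\theta,\theta'\in B(\delta).\tag{14}$$

Below, "for large $t$" means beyond a deterministic threshold that depends on the problem and the schedule. By (4) and (10), for large $t$,

$$\alpha_{t-1}\le\tfrac12,\qquad2^{L_t}\ge3D,\qquad2^{-L_t}\le\delta_{n_{t-1}},\qquad\mathcal N(\alpha_{t-1})\le m_t.\tag{15}$$

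**Lemma 6.** *Let (15) hold, and let state $t-1$ be accurate above some $e\ge\delta_{n_{t-1}}$. Then at iteration $t$:*

*i) for every $\delta\ge e$, there is $j\in\mathcal J_t$ with $B(\delta)\subset R_j\subset B(14\delta)$;*

*ii) $\mathsf d(\theta,\pi_t(\theta))\le114\,\alpha_{t-1}\max(|\theta|,e)$ for every $\theta\in\mathbb T$;*

*iii) $|\theta^t|\le456\,\kappa^2\max(\alpha_{t-1}e,\rho_{I_t})$.*

*Proof.* Write $\alpha:=\alpha_{t-1}$ and $\mu:=\mu^{t-1}$.

i) If $\delta\ge D$, take $j=\infty$. Otherwise, (15) provides a level with $3\delta\le2^j<6\delta$. For $\theta\in B(\delta)$, (14) gives $\mathsf d_\mu(\theta,\theta^{t-1})\le2\delta+\alpha\delta\le2^j$. Conversely, let $\theta\in R_j$ with $|\theta|>\delta$. By (14) at scale $|\theta|$,

$$6\delta\ge\mathsf d_\mu(\theta,\theta^{t-1})\ge|\theta|-\delta-|\theta|/2.$$

Hence $|\theta|\le14\delta$.

ii) Put $\delta:=\max(|\theta|,e)$ and take $j$ from i). By A2, $B(14\delta)$ splits into at most $\mathcal N(\alpha)\le m_t$ cells of $\mathsf d$-diameter at most $14\alpha\delta$. By (14), their $\mathsf d_\mu$-diameter is at most $28\alpha\delta$. Choosing one point of $R_j$ in each cell that meets $R_j$ covers $R_j$ with that radius. Step 2 therefore ensures $\mathsf d_\mu(\theta,\pi_t(\theta))\le56\alpha\delta$.

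Let $x:=\mathsf d(\theta,\pi_t(\theta))$. Both points lie in $B(\delta+x)$, so (14) gives $x\le56\alpha\delta+\alpha(\delta+x)$. Since $\alpha\le1/2$, we obtain $x\le114\alpha\delta$.

iii) Let $\rho:=\rho_{I_t}$ and $\bar\theta:=\pi_t(\theta^\star)$. By ii), $|\bar\theta|\le114\alpha e$. If $|\theta^t|\le\rho$, the claim holds. Otherwise, A3-a, (13) and the definition of $\theta^t$ give

$$\frac{|\theta^t|^a}{2\kappa}\le P_{I_t}h_{\theta^t}\le P_{I_t}h_{\bar\theta}\le2\kappa\max(|\bar\theta|,\rho)^a.$$

Thus $|\theta^t|\le4\kappa^2\max(|\bar\theta|,\rho)$. ∎

**Lemma 7.** *For large $t$, the following holds conditionally on the first $t-1$ iterations. Let $\delta\ge\delta_{n_{t-1}}$ and $j\in\mathcal J_t$ satisfy $B(\delta)\subset R_j\subset B(14\delta)$. Then, with probability at least $1-t^{-4}$,*

$$|\mathsf d_{\mu^t}(\theta,\theta')-\mathsf d(\theta,\theta')|\le\alpha_t^2\,\delta/2\qquad\text{for all }\theta,\theta'\in B(\delta).$$

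*Proof.* Set $\eta:=\alpha_t^5$.

**Step 1: reduction to finitely many functions.** Partition $B(\delta)$ into at most $\mathcal N(\eta)$ cells, each corresponding to a bracket of size $\eta\delta$. For cells $S$ and $S'$, let $\psi^-$ and $\psi^+$ be the pointwise infimum and supremum of $(\mathsf f_\theta-\mathsf f_{\theta'})^2$ over $S\times S'$. Let $\Psi$ be the collection of these functions, so $|\Psi|\le2\mathcal N(\eta)^2$. Since $B(\delta)\subset R_j$,

$$0\le\psi\le\min(w_j,4E_\delta^2)\qquad\text{for }\psi\in\Psi.$$

Also, $\psi^+-\psi^-$ is at most $4E_\delta$ times the sum of the widths of the two brackets. The Cauchy–Schwarz inequality and Lemma 5-i give $P(\psi^+-\psi^-)\le C\eta\delta^2$. Therefore, on $B(\delta)\times B(\delta)$,

$$|\mathsf d_{\mu^t}^2-\mathsf d^2|\le C\eta\delta^2+\max_{\psi\in\Psi}|(P_{I_t}-P)\psi|+\max_{\psi\in\Psi}|(\mu^t-P_{I_t})\psi|.\tag{16}$$

**Step 2: the batch.** For independent centered variables $\xi_i$ and $1\le s\le2$, the inequality of von Bahr & Esseen (1965) states that $\mathbb E|\sum\xi_i|^s\le2\sum\mathbb E|\xi_i|^s$. Apply it with $s=p/2$. Since $\delta\ge\delta_{N_t}$, (11) gives, for each $\psi\in\Psi\cup\{E_{14\delta}^2\}$,

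$$\mathbb P\big(|(P_{I_t}-P)\psi|>\eta\delta^2\big)\le C\eta^{-2}N_t^{-c_\star}.$$

When none of these events occurs, $R_j\subset B(14\delta)$ implies $A_j\le4P_{I_t}E_{14\delta}^2\le C\delta^2$.

**Step 3: the subsample.** Condition also on the batch, and let $\psi\in\Psi$. If $A_j=0$, then $\mu^t\psi=P_{I_t}\psi=0$. Otherwise $\psi\le w_j\le A_jw$. By (5), $\mu^t\psi$ is then a sum of independent variables with values in $[0,A_j/m_t]$. Its mean is

$$\sum_{j':A_{j'}>0}P_{I_t}\Big[\frac{w_{j'}}{A_{j'}}\,\frac\psi w\,1_{w>0}\Big]=P_{I_t}\psi\le A_j.$$

Its variance is therefore at most $A_j^2/m_t$. Bernstein's inequality yields

$$\mathbb P\big(|(\mu^t-P_{I_t})\psi|>\eta A_j\big)\le2e^{-m_t\eta^2/3}.$$

**Step 4: conclusion.** The right side of (16) is at most $C\eta\delta^2$, except with probability

$$3\,\mathcal N(\eta)^2\big(2e^{-m_t\eta^2/3}+C\eta^{-2}N_t^{-c_\star}\big).$$

By (10), both $\eta^{-2}$ and $\log\mathcal N(\eta)$ are bounded by a fixed power of $q_t$. We have $m_t\ge2^{2^{q_t}}\log(t+1)$, $N_t\ge2^{t-1}$ and $q_t\le2+\log t$. So this probability is at most $t^{-4}$ for large $t$.

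On the complement, $|\mathsf d_{\mu^t}-\mathsf d|\le\sqrt{C\eta}\,\delta$, which is at most $\alpha_t^2\delta/2$ for large $t$. ∎

### 6.3 Proof of Proposition 3

Fix a large $t_0$, and define

$$e_{t_0}:=D,\qquad e_t:=456\,\kappa^2\big(\alpha_{t-1}e_{t-1}+\rho_{I_t}\big)+\delta_{n_t}\quad\text{for }t>t_0.$$

Each $e_t$ depends only on the first $t$ batches, and $e_t\ge\delta_{n_t}$.

**Step 1: initialization.** Whatever the earlier iterations produced, Lemma 7 applies at $t_0$ with $\delta=D$ and $j=\infty$. So state $t_0$ is accurate above $D$ with probability at least $1-t_0^{-4}$.

**Step 2: induction.** Condition on the first $t-1$ iterations, and suppose that state $t-1$ is accurate above $e_{t-1}$. Consider the scales $2^ie_{t-1}$, $i\ge0$, up to the first one that is at least $D$. There are at most $2+\log_2(D/\delta_{n_{t-1}})\le Ct^2$ of them. By Lemma 6-i, Lemma 7 applies to each.

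Any $\delta\ge e_{t-1}$ either lies within a factor two below one of these scales or exceeds the last one. Hence, with probability at least $1-Ct^{-2}$,

$$|\mathsf d_{\mu^t}-\mathsf d|\le\alpha_t^2\max(\delta,e_{t-1})\quad\text{on }B(\delta)\times B(\delta),\ \text{for all }\delta>0.$$

If $\delta\ge e_t$, then $\delta\ge\alpha_te_{t-1}$, so the right side is at most $\alpha_t\delta$. Lemma 6-iii gives $|\theta^t|\le e_t$. Thus state $t$ is accurate above $e_t$.

Let $\Omega_0$ be the event that state $t$ is accurate above $e_t$ for every $t\ge t_0$. Summing over the time of the first failure gives $\mathbb P(\Omega_0)\ge1-C/t_0$.

**Step 3: the size of $e_t$.** Let $u_t:=\mathbb E[(e_t/\delta_{n_t})^\sigma]$. We have $\sigma\le1$, $\delta_{n_{t-1}}=q_t^\nu\delta_{n_t}$ and $N_t\ge n_t/2$. Lemma 5-ii therefore gives

$$u_t\le C(\alpha_{t-1}q_t^\nu)^\sigma u_{t-1}+C.$$

Since $\alpha_{t-1}q_t^\nu\to0$, the sequence $u_t$ is bounded. Hence $e_t=O_P(\delta_{n_t})$.

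**Step 4: conclusion.** For $n_t\le n<n_{t+1}$, we have $\delta_n\le\delta_{n_{t-1}}\le(q_tq_{t+1})^\nu\delta_n$. On $\Omega_0$, Lemma 6-ii bounds the supremum in the proposition by

$$114\,\alpha_{t-1}\frac{e_{t-1}}{\delta_n}=O_P\big(\alpha_{t-1}(q_tq_{t+1})^\nu\big)=O_P(1/q_{t-1}).$$

This tends to zero in probability. Since $t_0$ can be taken arbitrarily large, the proof is complete. ∎

### 6.4 Proofs of Theorem 1 and Corollary 2

**Proof of Theorem 1.** Let $n_t\le n<n_{t+1}$, $k:=n_{t-1}$ and $I:=[n]\setminus[k]$. Then $k/n\le1/q_t\to0$ and $|I|\ge n/2$. Set $c_n:=(P_I-P_{[n]})\mathsf f_{\theta^\star}$, and write $\bar\theta:=\pi_t(\theta)$. We have

$$\widetilde{\mathsf F}_n(\theta)-\mathsf F_n(\theta)-c_n=\big[\mathsf F(\bar\theta)-\mathsf F(\theta)\big]+\big[(P_I-P)h_{\bar\theta}-(P_{[n]}-P)h_\theta\big].\tag{17}$$

Let $s_\theta:=\max(|\theta|,\delta_n)$. By A3-a, $s_\theta^a\le\kappa(r_n+\Delta(\theta))$. It thus suffices to show that (17), divided by $s_\theta^a$, tends to zero in probability uniformly in $\theta$.

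By Proposition 3, there are deterministic $\beta_n\le1$ tending to zero such that, with probability tending to one, $\mathsf d(\theta,\bar\theta)\le\beta_ns_\theta$ for all $\theta$. We work on this event. Both $\theta$ and $\bar\theta$ lie in $B(2s_\theta)$. The first term of (17) is therefore at most $(2s_\theta)^a\varpi(\beta_n)$ in absolute value, and $\varpi(\beta_n)\to0$ by A3-b.

For the second term, fix $M\ge1$.

*Case $|\theta|>M\delta_n$.* The term is at most $(2s_\theta)^a\big(W_I(M\delta_n)+W_{[n]}(M\delta_n)\big)$ in absolute value. By Lemma 5-ii, the last factor has expectation at most $CM^{1-a}$.

*Case $|\theta|\le M\delta_n$.* Write the term as

$$(P_I-P)(h_{\bar\theta}-h_\theta)+\frac kn\,(P_I-P_{[k]})h_\theta.$$

The first part is uniformly $o_P(r_n)$ by Lemma 5-iii. By Lemma 5-i, the supremum of the absolute value of the second part has expectation at most

$$C\,\frac kn\,\frac{M\delta_n}{\sqrt k}=CMr_n\sqrt{k/n}=o(r_n).$$

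Since $r_n\le s_\theta^a$, letting $n\to\infty$ and then $M\to\infty$ proves (8). ∎

**Proof of Corollary 2.** Let $\epsilon_n$ be the supremum in (8), and let $\rho:=\rho_{[n]}$. Lemma 5-ii gives $\rho^a=O_P(r_n)$. By (13) and A3-a,

$$\mathsf F_n(\theta)-\mathsf F_n(\theta^\star)\ge\big(\Delta(\theta)-\rho^a\big)/2\qquad\text{for all }\theta.\tag{18}$$

For $\theta\in\mathbb T_n$, the definition of $\tilde\theta_n$ gives

$$\mathsf F_n(\tilde\theta_n)-\mathsf F_n(\theta)\le\epsilon_n\big(2r_n+\Delta(\tilde\theta_n)+\Delta(\theta)\big).\tag{19}$$

Take $\theta=\theta^\star$ in (19) and apply (18) at $\tilde\theta_n$. Since $\epsilon_n=o_P(1)$, this shows $\Delta(\tilde\theta_n)=O_P(r_n)$, and so $|\tilde\theta_n|=O_P(\delta_n)$.

To compute $\inf_{\mathbb T_n}\mathsf F_n$, it suffices to consider points with $\mathsf F_n(\theta)\le\mathsf F_n(\theta^\star)$. These satisfy $\Delta(\theta)\le\rho^a$ by (18). Hence (19) gives the first identity. The second follows from (8) at $\tilde\theta_n$. ∎

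### 6.5 Proof of Theorem 4

**Proof of Item i.** For $\theta=(j,s)$ and $\theta'=(j',s')$, we have

$$\Delta(\theta)=s^2/2,\qquad|\theta|^2=s^2+s^4/4,\qquad\mathsf d(\theta,\theta')\ge|s-s'|.$$

This gives A3 with $a=2$, and $B(2)=\mathbb T$.

On $B(\delta)$, $s\le\min(\delta,1/j)\le\delta^{3/4}j^{-1/4}$. Hence $E_\delta\le\delta^{3/4}(1+\sup_jj^{-1/4}|X_j|)$. The eighth power of this supremum is at most $\sum_jj^{-2}X_j^8$, which is integrable. So A4 holds with $p=4$ and $b=3/4$.

Splitting the indices into dyadic blocks gives, for $M\ge2$,

$$\Big\|\sup_{j>M}\frac{|X_j|}j\Big\|_2\le\sum_{i\ge0}\frac{C\sqrt{\log(2^{i+1}M)}}{2^iM}\le\frac{C\sqrt{\log M}}M.\tag{20}$$

Thus all losses with $j>M$ lie in one bracket of size $C\sqrt{\log M}/M$. For each $j\le M$, the corresponding part of $B(\delta)$ needs at most $C/\alpha$ brackets of size $\alpha\delta$. Taking $M$ to be a large multiple of $(\alpha\delta)^{-1-\epsilon}$ proves the entropy bound.

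Now set $Z_j:=n^{-1/2}\sum_{i\le n}X^i_j$ and $M:=\lceil\sqrt n\rceil$. We have $n\mathsf F_n(j,s)=ns^2/2-\sqrt n\,sZ_j$. Together with (20), this yields

$$n\mathsf F_n(j,s)\ge-\tfrac12(Z_j)_+^2,\qquad\inf_{j>M,\,s}n\mathsf F_n(j,s)\ge-O_P(\sqrt{\log n}).\tag{21}$$

Let $M':=\lfloor\sqrt n/\log n\rfloor$. Both $\max_{j\le M}Z_j$ and $\max_{j\le M'}Z_j$ equal $(1+o_P(1))\sqrt{\log n}$. The value $s=\sqrt{\log n/n}$ is feasible for all $j\le M'$. Using this value for an upper bound, and (21) for a lower bound, we obtain

$$n\inf\mathsf F_n=-\big(\tfrac12+o_P(1)\big)\log n.\tag{22}$$

Since $\mathsf F_n(\theta^\star)=0$, Item i follows.

**Proof of Item ii.** We use the standard principle that a small memory is informative about few independent coordinates (see, e.g., Shamir, 2014). Condition on the internal randomness of the algorithm. All bounds below are uniform in it.

Choose $\gamma'\in(\gamma,1/2)$, and then $u\in(0,1)$ small enough that

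$$c_0:=\max\big(\sqrt u+\sqrt{2\gamma'},\ \sqrt{1-u}\big)<1.$$

Let $k:=\lceil un\rceil$ and $S:=\lfloor n^\gamma\rfloor$. For $j\le M$, write

$$Z_j=\sqrt{k/n}\,U_j+\sqrt{1-k/n}\,V_j,$$

where $U_j$ and $V_j$ are the standardized sums over the first $k$ and the last $n-k$ observations. Let $U:=(U_1,\dots,U_M)$, and let $\mathcal M$ be the memory after observation $k$.

**Step 1: the information in the memory.** We may take $\mathcal M$ to consist of a label and the stored observations. The label records the bits and the indices of the stored observations, so it takes at most $Q:=2^S(n+1)^S$ values.

For a *fixed* label $l$, let $X^{(l)}$ be the observations that it names. Let $\Lambda_l$ be the density of the law of $(U,X^{(l)})$ with respect to the product of its marginals. In each coordinate $j\le M$, $X^{(l)}$ depends on $U_j$ only through the sum of its $j$th entries, whose squared correlation with $U_j$ is at most $S/k$. For a standard normal pair with correlation $r$, the squared density ratio has integral $(1-r^2)^{-1}$ under the product law. Hence $\Lambda_l^2$ has integral at most $(1-S/k)^{-M}$ under the product law.

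Consider the reference law under which the label $l$ is uniform, the stored data have the law of $X^{(l)}$, and $U$ is independent of both. The true law of $(U,\mathcal M)$ has density at most $Q\Lambda_l$ with respect to it, because requiring that the algorithm selects $l$ can only reduce a probability.

Mutual information is at most the Kullback–Leibler divergence from this reference law. By Jensen's inequality, that divergence is at most the logarithm of the integral of the squared density. Since the $U_j$ are independent,

$$\sum_{j\le M}\mathrm I(U_j;\mathcal M)\le\mathrm I(U;\mathcal M)\le2\log Q-M\log(1-S/k)=O(n^\gamma\log n).$$

**Step 2: remembered coordinates.** Call $j\le M$ *remembered* if the conditional law of $U_j$ given $\mathcal M$ has divergence more than $1$ from the standard normal law. By Step 1, the expected number of remembered indices is $O(n^\gamma\log n)$. The $V_j$ are independent of $\mathcal M$. A union bound shows that, with probability tending to one, $V_j\le\sqrt{2\gamma'\log n}$ for every remembered $j$.

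**Step 3: the other coordinates.** If $j\le M$ is not remembered, the variational formula for the divergence gives

$$\mathbb E[U_j^2\mid\mathcal M]\le4\big(1+\log\mathbb E[e^{U_j^2/4}]\big)<6.$$

The index $\hat\jmath$ of the output is a function of $\mathcal M$ and the later observations, and these observations are independent of $(U,\mathcal M)$. Therefore

$$\mathbb E\big[U_{\hat\jmath}^2\,;\ \hat\jmath\le M\text{ is not remembered}\big]\le6.$$

**Step 4: conclusion.** Both $\max_{j\le M}U_j$ and $\max_{j\le M}V_j$ equal $(1+o_P(1))\sqrt{\log n}$. Suppose $\hat\jmath\le M$. If $\hat\jmath$ is remembered, Step 2 gives

$$Z_{\hat\jmath}\le\big(\sqrt u+\sqrt{2\gamma'}+o_P(1)\big)\sqrt{\log n}.$$

Otherwise, Step 3 gives

$$Z_{\hat\jmath}\le\big(\sqrt{1-u}+o_P(1)\big)\sqrt{\log n}.$$

By (21), which also covers $\hat\jmath>M$, we have $n\mathsf F_n(\tilde\theta_n)\ge-(c_0^2/2+o_P(1))\log n$. Comparison with (22) proves the claim with $c:=(1-c_0^2)/4$. ∎

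## 7 Conclusion

Under A1–A4, simultaneous access to the sample is asymptotically unnecessary for SAA. A single `SAM2` scheme, with majorizers indexed by learnt nets, recovers the SAA objective, its global minimum and its likelihood ratio statistics from $(\log n)^{1+o(1)}$ memory cells. The argument rests on local entropy, and Theorem 4 shows that global entropy cannot replace it.

The result has three limitations. First, it is asymptotic. The nets must eventually be as large as the local bracketing number, which is typically exponential in the dimension. Second, Steps 1 and 2 of Algorithm 1 are global optimization problems over $\mathbb T$, as is SAA itself, and we have not studied their cost. Third, A3 requires one growth exponent in all directions, which typically excludes constraints with nonzero multipliers and $\ell_1$ penalties at sparse solutions, while A4 excludes the Poisson-type limits of change-point models. We do not know whether an algorithm that uses only the losses can cover these cases in comparable memory.

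## References

Banerjee, M., Durot, C., & Sen, B. (2019). Divide and conquer in nonstandard problems and the super-efficiency phenomenon. *Annals of Statistics*, 47, 720–757.

Beygelzimer, A., Dasgupta, S., & Langford, J. (2009). Importance weighted active learning. In *International Conference on Machine Learning*.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 65, 181–237.

Braverman, V., Feldman, D., Lang, H., Statman, A., & Zhou, S. (2016). New frameworks for offline and streaming coreset constructions. arXiv:1612.00889.

Cappé, O. & Moulines, E. (2009). On-line expectation-maximization algorithm for latent data models. *Journal of the Royal Statistical Society B*, 71, 593–613.

Chao, M. T. (1982). A general purpose unequal probability sampling plan. *Biometrika*, 69, 653–656.

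Chen, X., Liu, W., & Zhang, Y. (2019). Quantile regression under memory constraint. *Annals of Statistics*, 47, 3244–3273.

Chernoff, H. (1964). Estimation of the mode. *Annals of the Institute of Statistical Mathematics*, 16, 31–41.

Davis, D., Drusvyatskiy, D., & Jiang, L. (2024). Asymptotic normality and optimality in nonsmooth stochastic approximation. *Annals of Statistics*, 52. arXiv:2301.06632.

Duchi, J. & Ruan, F. (2021). Asymptotic optimality in stochastic optimization. *Annals of Statistics*, 49, 21–48.

Fort, G., Forbes, F., & Nguyen, H. D. (2024). Sequential sample average majorization–minimization. Preprint, June 10, 2024.

Frostig, R., Ge, R., Kakade, S. M., & Sidford, A. (2015). Competing with the empirical risk minimizer in a single pass. In *Conference on Learning Theory*. arXiv:1412.6606.

Gassiat, E. & van Handel, R. (2014). The local geometry of finite mixtures. *Transactions of the American Mathematical Society*, 366, 1047–1072.

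Guha, S. & McGregor, A. (2009). Stream order and order statistics: quantile estimation in random-order streams. *SIAM Journal on Computing*, 38, 2044–2059.

Huggins, J., Adams, R. P., & Broderick, T. (2017). PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. In *Advances in Neural Information Processing Systems*.

Karnin, Z. & Liberty, E. (2019). Discrepancy, coresets, and sketches in machine learning. In *Conference on Learning Theory*. arXiv:1906.04845.

Kim, J. & Pollard, D. (1990). Cube root asymptotics. *Annals of Statistics*, 18, 191–219.

Langberg, M. & Schulman, L. J. (2010). Universal ε-approximators for integrals. In *ACM–SIAM Symposium on Discrete Algorithms*.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1, 38–53.

Li, Z. & Song, Y. (2026). Higher-order equilibrium tracking for EM-compressible online estimation. arXiv:2605.08864.

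Munro, J. I. & Paterson, M. S. (1980). Selection and sorting with limited storage. *Theoretical Computer Science*, 12, 315–323.

Polyak, B. T. & Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30, 838–855.

Shamir, O. (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. In *Advances in Neural Information Processing Systems*.

Shi, C., Lu, W., & Song, R. (2018). A massive data framework for M-estimators with cubic-rate. *Journal of the American Statistical Association*, 113, 1698–1709.

Tran, T., Nguyen, T., Fort, G., Doan, T., Nguyen, H. D., Nguyen, B. T., Forbes, F., & Drovandi, C. (2026). Tractable incremental estimation of softmax-gated mixtures of experts via stochastic majorization-minimization. arXiv:2601.19811.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

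van der Vaart, A. W. & Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Veach, E. & Guibas, L. J. (1995). Optimally combining sampling techniques for Monte Carlo rendering. In *Proceedings of SIGGRAPH*.

von Bahr, B. & Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 36, 299–303.
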